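\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\def\Lt{L^2([0,1])}
\DeclareMathOperator{\tr}{trace}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Limits of Nonlinear Smoothing for Andrews Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews plots built from principal component scores are the smoothest, on average, among linear isometries. We ask how much smoother a plot can be if it may be nonlinear, provided that it shrinks no distance. For Gaussian data whose variances satisfy a concavity condition, we prove that nothing is gained, whatever the distortion. In particular, suppose the variances are $\lambda_k^{-p}$, where the $\lambda_k$ are the eigenvalues of the spatial-spectral smoothing operator. Then the linear plot is optimal for $p\geq1$, while for $0\leq p<1$ any distortion above $1$ improves it in high dimension. For standard Gaussian data in $\R^d$, we show that distortion $1+\eps$ lowers the optimal mean quadratic variation by the fraction $\eps^{5/2}+\eps^2/d$, up to powers of $\log(d/\eps)$. Finally, for unrestricted distortion and smoothing parameter at most $1$, we determine the optimal spatial-spectral smoothness of every dataset up to absolute constants.
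\end{abstract}

\section{Introduction}

An Andrews plot \cite{andrews} draws each point of a dataset in $\R^d$ as a function on $[0,1]$, so that distances between points become distances in $\Lt$. The price of this fidelity is oscillation, and it is natural to look for the smoothest faithful plot.

Following work on 3D plots in \cite{filament}, Rimerman and Strawn \cite{RS} solve this problem over linear isometries. They measure the roughness of a periodic function $f$ by its quadratic variation or its spatial-spectral quadratic variation,
\[
Q_0(f)=\Vert f'\Vert^2,\qquad
Q_\alpha(f)=\frac{\alpha}{4\pi^2}\Vert f'\Vert^2+\int_0^1 4\sin^2(\pi t)f(t)^2\,dt\quad(\alpha>0).
\]
Let $\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues of such a form, and let $\sigma_1^2\geq\cdots\geq\sigma_d^2$ be the principal variances of a centered dataset. Theorem 1 of \cite{RS} says that the least mean roughness is $\sum_k\lambda_k\sigma_k^2$. It is attained by the \emph{PCA plot}, which attaches the $k$th principal component score to the $k$th eigenfunction.

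Every exact isometry is affine, so one can only improve on this value by admitting some distortion. We forbid the shrinking of distances, since otherwise rescaling makes any plot smooth. For small datasets the Johnson--Lindenstrauss lemma \cite{JL} then yields large improvements. We know of no earlier result that decides whether the PCA plot can be improved for densely sampled Gaussian data.

\subsection{Our Contributions}

Theorem \ref{thm1} shows that the PCA plot of Gaussian data is exactly optimal among all non-contracting maps whenever $\lambda_k>0$ is a nonnegative, nondecreasing, concave function of $1/\sigma_k^2$. The competing maps need not be continuous and may use infinitely many frequencies. For $Q_\alpha$ and $\sigma_k^2=\lambda_k^{-p}$, Corollary \ref{corThreshold} shows that $p=1$ is the exact threshold.

When the PCA plot can be improved, the next question is what a small distortion buys. One might expect distortion $1+\eps$ to save a fraction of order $\eps$. For $Q_0$ and standard Gaussian data, Theorem \ref{thm2} shows that the best possible fraction is
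\[
\eps^{5/2}+\eps^2/d
\]
up to powers of $\log(d/\eps)$. The main tool is a rigidity estimate for nearly isometric maps in arbitrary codimension (Lemma \ref{lemKorn}).

For general data the covariance no longer determines the answer. Theorem \ref{thm3} gives the optimal value of $Q_\alpha$ for every dataset, up to absolute constants, when $\alpha\leq1$ and the distortion is unrestricted.

We borrow several ideas. Lemma \ref{lemInfo} applies the classical reverse water-filling bounds \cite[Chapter 10]{CT}. Theorem \ref{thm1} is analogous to the optimality of uncoded transmission for matched sources and channels \cite{GRV}, and the effect of contractions on information is studied in \cite{KP}. Lemma \ref{lemBend} adapts the observation of Duchamp and Stuetzle \cite{DS} that an oscillating perturbation brings a principal curve closer to the data. Lemma \ref{lemKorn} uses comparison across dyadic scales, which goes back to John \cite{John}, and a Gaussian Korn inequality (see \cite{Korn}). Its closest relatives \cite{FJM,Kalton} concern maps between spaces of equal dimension. The lower bound in Theorem \ref{thm3} is an averaged form of the entropy estimates of Carl \cite{Carl} and Talagrand \cite{Tal}, and the upper bound is a multiscale code in the manner of Assouad \cite{Assouad}. For one target dimension at a time, covering numbers are related to Lipschitz encodings in \cite{CDPW}.

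\subsection{Organization}

Section 2 proves Theorem \ref{thm1} and locates the threshold. Section 3 treats small distortion, and Section 4 treats arbitrary datasets. Section 5 gives examples, including the passage from Gaussian laws to finite samples. Section 6 lists some remaining questions.

\subsection{Notation}

Let $Q$ be the quadratic form of a positive semi-definite self-adjoint operator on real $\Lt$ with purely discrete spectrum. Using an eigenbasis, we identify $\Lt$ with $\ell^2=\ell^2(\mathbb N)$, so that $Q(y)=\sum_k\lambda_ky_k^2$. The form $Q_0$ has $\lambda_k=4\pi^2\lfloor k/2\rfloor^2$. The form $Q_\alpha$ has $\lambda_1>0$ and, by the min-max principle,
\begin{equation}\label{eqWeyl}
\alpha\lfloor k/2\rfloor^2\leq\lambda_k\leq\alpha\lfloor k/2\rfloor^2+4.
\end{equation}

A \emph{dataset} is a centered probability measure $\mu$ on $\R^d$ with finite variance. A \emph{plot with distortion} $D\in[1,\infty]$ is a measurable map $\Phi$ into $\ell^2$ such that
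\[
|x-x'|\leq|\Phi(x)-\Phi(x')|\leq D|x-x'|
\]
for all distinct $x,x'$ in a set of full measure. We let $\V_D(\mu)$ be the infimum of $\E\,Q(\Phi(x))$ over these plots, where $x\sim\mu$. Thus $\V_1(\mu)=\sum_k\lambda_k\sigma_k^2$. Subtracting the mean from $\Phi$ never increases the objective. If $D<\infty$ and $\mu$ has full support, then $\Phi$ extends to all of $\R^d$.

We write $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_1$ for the operator, Frobenius and trace norms of an operator, and $\gamma_d$ for the standard Gaussian measure. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute.

\section{Optimal Plots of Gaussian Data}

In this section $\mu$ is Gaussian with covariance $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_d^2)$, where $\sigma_1\geq\cdots\geq\sigma_d>0$. We put $\sigma_k=0$ for $k>d$. Lemma \ref{lemInfo} limits how a plot can redistribute variance. It involves the concave function
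\[
\psi(u)=u\quad(0\leq u\leq1),\qquad \psi(u)=1+\log u\quad(u\geq1).
\]

\begin{lemma}\label{lemInfo}
Let $Y$ be a random vector in $\ell^2$ with $\E|Y|^2<\infty$, and set $\tau_k=\E Y_k^2$. Suppose $x=g(Y)$ has law $\mu$, where $g$ is $1$-Lipschitz on the range of $Y$. Then for all $\theta>0$,
\begin{equation}\label{eqInfo}
\sum_k\psi(\tau_k/\theta)\geq\sum_k\psi(\sigma_k^2/\theta).
\end{equation}
If equality holds for some $\theta$, then $|Y-Y'|=|g(Y)-g(Y')|$ almost surely for an independent copy $Y'$ of $Y$.
\end{lemma}

\begin{proof}
For the finitely many $k$ with $\tau_k>\theta$, let $U_k$ be $Y_k$ plus independent centered Gaussian noise of variance $\theta\tau_k/(\tau_k-\theta)$. The best linear estimate of $Y_k$ from $U_k$ has mean square error $\theta$. We estimate the other coordinates by $0$. Since Gaussians maximize entropy for a given variance, the mutual information satisfies $2I(Y;U)\leq\sum_{\tau_k>\theta}\log(\tau_k/\theta)$. Hence
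\[
2I(Y;U)+\theta^{-1}\E|Y-\E[Y\mid U]|^2\leq\sum_k\psi(\tau_k/\theta).
\]
Neither term on the left increases when $Y$ is replaced by $x$. For the first, this is the data processing inequality. For the second, take $Y,Y'$ conditionally independent and identically distributed given $U$. The two mean square errors are then $\frac12\E|Y-Y'|^2$ and $\frac12\E|g(Y)-g(Y')|^2$.

Put $\delta_k=\E(x_k-\E[x_k\mid U])^2\leq\sigma_k^2$. The $x_k$ are independent Gaussians, so
\[
2I(x;U)\geq\sum_{k\leq d}2I(x_k;U)\geq\sum_{k\leq d}\log(\sigma_k^2/\delta_k).
\]
The minimum of $\log(\sigma^2/\delta)+\delta/\theta$ over $0<\delta\leq\sigma^2$ is $\psi(\sigma^2/\theta)$, which proves (\ref{eqInfo}).

Equality forces $|Y-Y'|=|g(Y)-g(Y')|$ almost surely for the conditionally independent pair. The noise has a positive density, so the law of this pair is equivalent to the product law.
\end{proof}

\begin{theorem}\label{thm1}
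Suppose $\lambda_1>0$ and $\lambda_k=G(1/\sigma_k^2)$ for $k\leq d$, where $G:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. Then the Gaussian dataset $\mu$ satisfies
\[
\V_\infty(\mu)=\V_1(\mu)=\sum_{k=1}^d\lambda_k\sigma_k^2,
\]
and every minimizing plot agrees almost everywhere with a linear isometry.
\end{theorem}

\begin{proof}
Let $Y$ be as in Lemma \ref{lemInfo}. Bounding $\psi$ by its tangent at $\sigma_k^2/\theta$ in (\ref{eqInfo}), and writing $a=1/\theta$, we obtain
\begin{equation}\label{eqTangent}
\sum_k\min(a,1/\sigma_k^2)\,(\tau_k-\sigma_k^2)\geq0\qquad(a>0).
\end{equation}
Interpolate the points $(0,0)$ and $(1/\sigma_k^2,\lambda_k)$, $k\leq d$, linearly, and continue with the constant value $\lambda_d$. The resulting function is concave and nondecreasing, so it is a finite positive combination of functions $\min(a,\cdot)$. The same combination of the inequalities (\ref{eqTangent}) reads
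\begin{equation}\label{eqCapped}
\sum_k\min(\lambda_k,\lambda_d)\,\tau_k\geq\sum_{k=1}^d\lambda_k\sigma_k^2.
\end{equation}
If a plot $\Phi$ has finite objective, then $\E|\Phi|^2<\infty$ because $\lambda_1>0$. Taking $Y=\Phi(x)$ and $g=\Phi^{-1}$ proves the lower bound.

A minimizer has mean zero and gives equality in (\ref{eqInfo}) for some $\theta$. It therefore preserves the distance of almost every pair. Integrating over one and then both points shows that it also preserves almost every norm and inner product. The operator $L=\E[\Phi(x)x^T]\Sigma^{-1}$ then satisfies $L^T\Phi(x)=x$ and $L^TL=I$. Expanding the square gives $|\Phi(x)-Lx|^2=0$ almost everywhere.
\end{proof}

\paragraph{Discussion} Without concavity, but still with $\lambda_1>0$, the lemma gives
\begin{equation}\label{eqGM}
\V_\infty(\mu)\geq d\,\Gamma,\qquad\Gamma=\Big(\prod_{k=1}^d\lambda_k\sigma_k^2\Big)^{1/d}.
\end{equation}
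Indeed, $1+\log u\leq\psi(u)\leq wu-\log w$ for $0<w\leq1$. Insert these bounds in (\ref{eqInfo}) with $\theta=\Gamma/\lambda_d$, using $w=\min(\lambda_k/\lambda_d,1)$ in the $k$th term on the left.

\subsection{A threshold for spatial-spectral smoothing}

To beat the PCA plot, we stretch a cheap coordinate and use the resulting room to bend the plane. This lowers the variance of an expensive coordinate.

\begin{lemma}\label{lemBend}
Let $0<\eps\leq1/4$, and let $x,y$ be independent centered Gaussians with variances $\sigma^2\geq1$ and $1$. There is a plot $F:\R^2\to\R^2$ with distortion $1+\eps$ such that
\[
\E F_1(x,y)^2\leq(1+2\eps)\sigma^2,\qquad
\E F_2(x,y)^2\leq1-\kappa,\qquad
\kappa=\frac{c\,\eps^2}{\log(1/\eps)}.
\]
\end{lemma}

\begin{proof}
Set $R=C\sqrt{\log(1/\eps)}\geq1$ and $\delta=\eps/(20R)$, with $C$ so large that $2\E[y^2;|y|>R]\leq\delta^2/100$. Let $\chi(y)$ be the point of $[-R,R]$ nearest to $y$, put $b=b(x)=\delta\cos2x$, and define
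\begin{align*}
F_1&=(1+\eps/2)x-b\chi(y),\\
F_2&=(\delta/2)\sin2x+(1-b^2/4)\chi(y)+(1+\eps/2)(y-\chi(y)).
\end{align*}
With $\xi=b'(x)\chi(y)$, we have $|b|\leq\eps/20$, $|\xi|\leq\eps/10$ and
\[
\partial_xF=\big(1+\tfrac\eps2-\xi,\ b(1-\tfrac\xi2)\big),\qquad
\partial_yF=\begin{cases}(-b,\ 1-b^2/4)&|y|<R,\\(0,\ 1+\eps/2)&|y|>R.\end{cases}
\]
Thus $\Vert\nabla F-I\Vert\leq\eps$, so $F$ is a bi-Lipschitz bijection with Lipschitz constant at most $1+\eps$. For $|y|>R$ we have $\Vert\nabla F-(1+\eps/2)I\Vert\leq\eps/4$. For $|y|<R$,
\[
|\partial_xF|^2-1\geq\eps/2,\qquad|\partial_yF|^2-1\geq b^2/2,\qquad|\langle\partial_xF,\partial_yF\rangle|\leq\eps|b|.
\]
Since $\eps\leq1/4$, we get $\nabla F^T\nabla F\succeq I$ in both regions. Hence $F^{-1}$ is $1$-Lipschitz.

As $\chi$ is odd, $\E F_1^2\leq(1+\eps/2)^2\sigma^2+\delta^2\leq(1+2\eps)\sigma^2$. The first term of $F_2$ is likewise orthogonal to the rest. Using $\E\sin^22x\leq\frac12\leq\E\cos^22x$, we find
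\begin{align*}
\E F_2^2&\leq\frac{\delta^2}8+\E(1-b^2/4)^2+2\E[y^2;|y|>R]\\
&\leq1-\frac{\delta^2}8+\frac{\delta^4}{16}+\frac{\delta^2}{100}\leq1-\frac{\delta^2}{10}.\qedhere
\end{align*}
\end{proof}

Apply rescaled copies of $F$ to the pairs $(x_j,x_{d+1-j})$ for $j\leq m\leq d/2$, and leave the other coordinates alone. The distortion is still $1+\eps$, so
\begin{equation}\label{eqGain}
\V_1(\mu)-\V_{1+\eps}(\mu)\geq\sum_{j=1}^m\big(\kappa\lambda_{d+1-j}\sigma_{d+1-j}^2-2\eps\lambda_j\sigma_j^2\big).
\end{equation}

\begin{corollary}\label{corThreshold}
Fix $\alpha>0$ and $p\geq0$. Let $Q=Q_\alpha$, and let $\mu_d$ be the Gaussian dataset in $\R^d$ with $\sigma_k^2=\lambda_k^{-p}$. If $p\geq1$, then $\V_\infty(\mu_d)=\V_1(\mu_d)$ for all $d$. If $p<1$, then for every fixed $D\in(1,\infty]$,
\[
(3-2p)e^{2p-2}\leq\liminf_{d\to\infty}\frac{\V_D(\mu_d)}{\V_1(\mu_d)}\leq\limsup_{d\to\infty}\frac{\V_D(\mu_d)}{\V_1(\mu_d)}<1.
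\]
\end{corollary}

\begin{proof}
For $p\geq1$, apply Theorem \ref{thm1} with $G(a)=a^{1/p}$. For $p<1$, set $\beta=2-2p$. By (\ref{eqWeyl}), $\lambda_k\sigma_k^2\sim Kk^\beta$ for some $K>0$. Hence $\V_1\sim Kd^{1+\beta}/(1+\beta)$ and $\Gamma\sim K(d/e)^\beta$, and (\ref{eqGM}) gives the first inequality. For the last, take $\eps=\min(D-1,1/4)$ and $m=\lfloor\eta d\rfloor$ in (\ref{eqGain}), with $\eta>0$ small and fixed. For large $d$, each summand is at least $\frac12\kappa K(d/2)^\beta$.
\end{proof}

\section{Optimal Andrews Plots with Small Distortion}

We now take $x\sim\gamma_d$ and show that the bending construction is nearly optimal. Let $\Phi:\R^d\to\ell^2$ be a plot with mean zero and distortion $1+\eps$, where $d\geq2$ and $0<\eps\leq1/4$. Write its Hermite expansion as $\Phi=\sum_{j\geq1}\Phi^{(j)}$, and set
\[
w_j=\E|\Phi^{(j)}|^2,\quad\Phi^{(1)}(x)=Lx,\quad h=\Phi-\Phi^{(1)},\quad s=\E|\Phi|^2-d,\quad\Lambda=\log(d/\eps).
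\]
We call $s$ the \emph{excess} of $\Phi$. Since $\sum_jjw_j=\E\Vert\nabla\Phi\Vert_F^2\leq(1+3\eps)d$, we have $s\leq3\eps d$. Lemma \ref{lemExcess} shows that the excess controls the nonlinear part.

\begin{lemma}\label{lemExcess}
We have $\E|h|^2\leq4s$ and $\Vert L^TL-I\Vert_1\leq5s$. Moreover, every orthogonal projection $P$ on $\ell^2$ of rank $m<d$ satisfies
\begin{equation}\label{eqFiber}
\E|(I-P)\Phi|^2\geq d-m-\E|Ph|^2.
\end{equation}
\end{lemma}

\begin{proof}
Apply non-contraction to two standard Gaussian vectors with correlation $-1/2$. Mehler's formula gives
\[
\tfrac32d\leq\sum_jw_j\big(1-(-\tfrac12)^j\big)\leq\tfrac32\big(d+s-\E|h|^2\big)+\tfrac98\E|h|^2,
\]
which is the first claim.

For a subspace $V\subset\R^d$, let $\Pi f=f-\E[f\mid x_{V^\perp}]$. This orthogonal projection preserves Hermite degree. If $x'$ is obtained from $x$ by resampling its $V$-component, then
\[
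\dim V\leq\tfrac12\E|\Phi(x)-\Phi(x')|^2=\E|\Pi\Phi|^2\leq\Vert L|_V\Vert_F^2+\E|h|^2.
\]
Taking $V$ to be the negative eigenspace of $L^TL-I$ shows that the negative part of this matrix has trace at most $\E|h|^2$. As $\tr(L^TL-I)=s-\E|h|^2$, the second claim follows. Finally, take $V\subset\ker PL$ of dimension $d-m$. Then $\Pi P\Phi=\Pi Ph$, so $d-m\leq\E|\Pi\Phi|^2\leq\E|Ph|^2+\E|(I-P)\Phi|^2$.
\end{proof}

Let $\tau_1\geq\tau_2\geq\cdots$ now denote the eigenvalues of the covariance of $\Phi$. The proof of Theorem \ref{thm2} uses the estimate
\begin{equation}\label{eqTail}
\sum_{k>m}\tau_k\geq d-m-C_1(\eps\Lambda^3s+\eps^3)\qquad(0\leq m<d),
\end{equation}
with $C_1$ absolute. We establish it afterwards in Lemmas \ref{lemKorn} and \ref{lemTail}.

\begin{theorem}\label{thm2}
Let $Q=Q_0$, $d\geq2$, $0<\eps\leq1/4$ and $\Lambda=\log(d/\eps)$. Then
\[
c\Lambda^{-3/2}\Big(\eps^{5/2}+\frac{\eps^2}d\Big)\leq1-\frac{\V_{1+\eps}(\gamma_d)}{\V_1(\gamma_d)}\leq C\Lambda^{9/2}\Big(\eps^{5/2}+\frac{\eps^2}d\Big).
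\]
\end{theorem}

\begin{proof}
Note that $\lambda_d\asymp d^2$ and $\V_1(\gamma_d)\asymp d^3$. For the left inequality, use (\ref{eqGain}) with $m=1+\lfloor c_0d\sqrt{\eps/\Lambda}\rfloor$. If $c_0$ is small, then $m\leq d/2$, and for $j\leq m$ we have $\lambda_{d+1-j}\geq d^2$ and $2\eps\lambda_j\leq\kappa d^2/2$ (recall that $\lambda_1=0$). The gain is therefore at least $m\kappa d^2/2$, as required.

For the right inequality, let $\Phi$ be as above, and put $\lambda_0=0$ and $e_m=\sum_{k>m}\tau_k-(d-m)$. As in the proof of Theorem 1 of \cite{RS}, we sum by parts and use the fact that any $m$ coordinates carry variance at most $\tau_1+\cdots+\tau_m$. This gives
\[
\E Q(\Phi)-\V_1(\gamma_d)\geq\sum_{m=0}^{d-1}(\lambda_{m+1}-\lambda_m)e_m.
\]
The Gaussian Poincar\'e inequality gives $\tau_1\leq1+3\eps$, so $e_m\geq s-3\eps m$. Set $k=\lfloor s/(6\eps)\rfloor+1\leq d$ and $\eta=\eps\Lambda^3$. For $m<k$ we have $e_m\geq s/2$, and for the remaining $m$ we use (\ref{eqTail}). Thus
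\[
\E Q(\Phi)-\V_1(\gamma_d)\geq s\big(\tfrac12\lambda_k-C_1\eta\lambda_d\big)-C_1\eps^3\lambda_d.
\]
The first term can be negative only if $\lambda_k<2C_1\eta\lambda_d$. In that case $k\lesssim1+d\sqrt\eta$, and hence $s<6\eps k\lesssim\eps(1+d\sqrt\eta)$. In every case,
\[
\V_1(\gamma_d)-\E Q(\Phi)\lesssim\eps\eta(1+d\sqrt\eta)\,d^2.
\]
Dividing by $\V_1(\gamma_d)$ completes the proof.
\end{proof}

It remains to prove (\ref{eqTail}). Although $\E|h|^2$ may be comparable to $s$, the next lemma shows that very little of $h$ lies along the range of $L$.

\begin{lemma}\label{lemKorn}
$\E|L^Th|^2\lesssim\eps\Lambda^3s+\eps^3$.
\end{lemma}

\begin{proof}
Let $Z\sim\gamma_d$ be independent of $x$. For $0\leq t<1$, put $r=\sqrt{1-t}$ and
\[
M_t(x)=\E_Z\nabla\Phi(\sqrt t\,x+rZ)=r^{-1}\E_Z\big[\Phi(\sqrt t\,x+rZ)Z^T\big].
\]
Then $M_0=L$ and $N_t=M_t-L=\sum_{j\geq2}t^{(j-1)/2}\nabla\Phi^{(j)}$. We study the symmetric matrix
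\begin{equation}\label{eqStrain}
S_t=L^TN_t+N_t^TL=(M_t^TM_t-I)-(L^TL-I)-N_t^TN_t.
\end{equation}
Throughout, $T=(d/\eps)^4$.

\emph{Step 1: a Korn inequality.} For a polynomial vector field $u$, Gaussian integration by parts gives
\[
0\leq\E(\langle x,u\rangle-\operatorname{div}u)^2=\E|u|^2+\E\tr\big((\nabla u)^2\big).
\]
If $u$ has pure Hermite degree $j\geq2$, then $\E\Vert\nabla u\Vert_F^2=j\E|u|^2$, and so
\[
\E\Vert\nabla u+\nabla u^T\Vert_F^2\geq2(j-1)\E|u|^2\geq j\E|u|^2.
\]
Apply this to each $u=L^T\Phi^{(j)}$. Different degrees are orthogonal and $\int_0^1jt^{j-1}dt=1$, so
\begin{equation}\label{eqKorn}
\E|L^Th|^2\leq\int_0^1\E\Vert S_t\Vert_F^2\,dt.
\end{equation}

\emph{Step 2: the trace norm.} For fixed $x$ and $t$, center the map $z\mapsto r^{-1}\Phi(\sqrt t\,x+rz)$. The result is a plot with distortion $1+\eps$ and linear part $M_t(x)$. Let $s_t(x)$ be its excess. Lemma \ref{lemExcess} and (\ref{eqStrain}) give
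\[
\Vert S_t\Vert_1\leq5s_t+5s+\Vert N_t\Vert_F^2.
\]
We have $\int_0^1\E\Vert N_t\Vert_F^2\,dt=\E|h|^2\leq4s$. Also $\E s_t=\sum_jw_j\frac{1-t^j}{1-t}-d$. Since $\log j\leq\log T+j/T$,
\[
\int_0^1\E s_t\,dt\leq s+\sum_{j\geq2}w_j\log j\leq s+4s\log T+2d/T.
\]
Consequently,
\begin{equation}\label{eqTrace}
\int_0^1\E\Vert S_t\Vert_1\,dt\lesssim\Lambda s+d/T.
\end{equation}

\emph{Step 3: the operator norm.} Fix a unit vector $v$, and consider the slopes
\[
\Delta(a,b)=\frac{\Phi(a+bv)-\Phi(a)}b\qquad(a\in\R^d,\ b\neq0).
\]
Their norms lie in $[1,1+\eps]$. For $\theta\in[\frac12,1)$, write $\Delta(a,b)=\theta\Delta_1+(1-\theta)\Delta_2$, where $\Delta_1=\Delta(a,\theta b)$ and $\Delta_2$ is the slope over the rest of the segment. Then
\[
\theta(1-\theta)|\Delta_1-\Delta_2|^2=\theta|\Delta_1|^2+(1-\theta)|\Delta_2|^2-|\Delta(a,b)|^2\leq3\eps,
\]
so $|\Delta(a,\theta b)-\Delta(a,b)|\leq\sqrt{3\eps}$. If $1/T\leq b\leq T$, then $O(\Lambda)$ such steps lead from $b$ to $T^2$. If also $|a|\leq T$, then $\Delta(a,T^2)$ is within $4/T$ of $e=\Delta(0,T^2)$. Hence
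\begin{equation}\label{eqSlope}
|\Delta(a,b)-e|\lesssim\sqrt\eps\,\Lambda\qquad(|a|\leq T,\ 1/T\leq b\leq T).
\end{equation}
Negative $b$ are handled by $\Delta(a,b)=\Delta(a+bv,-b)$.

Put $\zeta=\langle Z,v\rangle$ and $\Delta=\Delta\big(\sqrt t\,x+r(Z-\zeta v),\,r\zeta\big)$. Since $\zeta$ is independent of $Z-\zeta v$,
\[
M_t(x)v=\E_Z[\zeta^2\Delta],
\]
which is an average of slopes because $\E\zeta^2=1$. Call $(x,t)$ \emph{good} if $|x|\leq T/2$ and $t\leq1-1/T$. For a good pair, (\ref{eqSlope}) applies to $\Delta$ unless $\zeta^2<1/T$ or $|Z|>T/2$. These events have $\zeta^2$-weighted probability at most $1/T+4(d+2)/T^2\leq\eps$. Therefore $\E_Z[\zeta^2|\Delta-e|^2]\lesssim\eps\Lambda^2$. It follows that $|M_tv-e|^2\lesssim\eps\Lambda^2$, and that
\[
(1+\eps)^2\geq|M_tv|^2=\E_Z[\zeta^2|\Delta|^2]-\E_Z[\zeta^2|\Delta-M_tv|^2]\geq1-C\eps\Lambda^2.
\]
Both estimates also hold for $L=M_0(0)$, so $|N_tv|^2\lesssim\eps\Lambda^2$. As $v$ was arbitrary, (\ref{eqStrain}) yields
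\begin{equation}\label{eqOp}
\Vert L^TL-I\Vert\lesssim\eps\Lambda^2,\qquad\Vert S_t(x)\Vert\lesssim\eps\Lambda^2\quad\text{for good }(x,t).
\end{equation}

\emph{Step 4: conclusion.} On good pairs we use $\Vert S_t\Vert_F^2\leq\Vert S_t\Vert\,\Vert S_t\Vert_1$. The other pairs have measure at most $2/T$, and there $\Vert S_t\Vert_F^2\lesssim d$. By (\ref{eqKorn}), (\ref{eqTrace}) and (\ref{eqOp}),
\[
\E|L^Th|^2\lesssim\eps\Lambda^2(\Lambda s+d/T)+d/T\lesssim\eps\Lambda^3s+\eps^3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemTail}
The estimate (\ref{eqTail}) holds.
\end{lemma}

\begin{proof}
The covariance of $\Phi$ is $LL^T+H$, where $H=\E[hh^T]$. Let $n_k$ be orthonormal eigenvectors for the $\tau_k$, and let $P$ project onto $n_1,\ldots,n_m$. By (\ref{eqFiber}), it suffices to bound $\E|Ph|^2$. If $\eps\Lambda^3$ exceeds a small absolute constant, then $\E|Ph|^2\leq4s$ is enough.

Otherwise (\ref{eqOp}) gives $\tau_d\geq0.9$. Since $h$ contains only degrees $j\geq2$, every unit vector $n$ satisfies
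\[
\E\langle n,h\rangle^2\leq\tfrac12\E|\nabla\langle n,\Phi\rangle|^2\leq\tfrac12(1+\eps)^2\leq0.6.
\]
Thus $\Vert H\Vert\leq0.6$. For $k\leq d$ we have $n_k=(\tau_k-H)^{-1}LL^Tn_k$, and so $|H^{1/2}n_k|\leq4|H^{1/2}LL^Tn_k|$. Summing squares,
\[
\E|Ph|^2\leq16\Vert H^{1/2}LL^T\Vert_F^2\lesssim\Vert H^{1/2}L\Vert_F^2=\E|L^Th|^2.
\]
Now apply Lemma \ref{lemKorn}.
\end{proof}

\section{Optimal Spatial-Spectral Plots of Arbitrary Datasets}

For a dataset $\mu$, let $u_k(r)$ be the least mass left uncovered by $2^k$ closed balls of radius $r$. The minimum exists by compactness, since a ball whose center escapes to infinity covers no mass in the limit. We show that these numbers determine the order of $\V_\infty(\mu)$. First we estimate the spectrum uniformly in $\alpha$.

\begin{lemma}\label{lemSpec}
For $0<\alpha\leq1$, the eigenvalues of $Q_\alpha$ satisfy $\lambda_k\asymp\omega_k$, where $\omega_k=\sqrt\alpha\,k+\alpha k^2$.
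\end{lemma}

\begin{proof}
If $\sqrt\alpha\,k>1$, then $k\geq2$ and (\ref{eqWeyl}) suffices. Otherwise set $a^2=\sqrt\alpha\,k/4$ and work on $[-\frac12,\frac12]$, where $4\sin^2\pi t\asymp t^2$. Testing with the first $k$ Dirichlet eigenfunctions of $[-a,a]$ gives $\lambda_k\lesssim\alpha k^2/a^2+a^2$.

For $k\geq2$, cut $[-a,a]$ into $k-1$ equal intervals, and consider functions with mean zero on each. The Poincar\'e inequality inside $[-a,a]$ and the potential outside it give $\lambda_k\gtrsim\min(\alpha k^2/a^2,a^2)$. For $k=1$, the same bound follows from $\int_{-a}^af^2\lesssim a^2\int(f')^2+\int_{a/2\leq|t|\leq a}f^2$. Both bounds have order $\sqrt\alpha\,k$.
\end{proof}

\begin{theorem}\label{thm3}
Let $Q=Q_\alpha$ with $0<\alpha\leq1$. Every dataset $\mu$, in every dimension, satisfies
\[
\V_\infty(\mu)\asymp\sum_{k\geq0}(\sqrt\alpha+\alpha k)\,q_k,\qquad q_k=\int_0^\infty r\,u_k(r)\,dr.
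\]
\end{theorem}

\begin{proof}
For $m\geq1$ and $y\in\ell^2$, set $\rho_m(y)^2=\sum_j\min(1,(j/m)^3)y_j^2$. The projection of $\{\rho_m\leq r\}$ onto the first $m$ coordinates is an ellipsoid with semi-axes $r(m/j)^{3/2}\geq r$. By comparing volumes, it has an $r$-net of size at most $3^m(m^m/m!)^{3/2}\leq2^{4m}$. So $2^{4m}$ balls of radius $2r$ cover $\{\rho_m\leq r\}$.

The preimages of these balls under a plot $\Phi$ have diameter at most $4r$. Hence $u_{4m}(4r)\leq\mu\{\rho_m(\Phi)>r\}$, and similarly $u_0(2r)\leq\mu\{|\Phi|>r\}$. Integrating gives $q_{4m}\leq8\E\rho_m(\Phi)^2$ and $q_0\leq2\E\rho_1(\Phi)^2$. Since $q_k$ is nonincreasing,
\[
\sum_{k\geq0}(\sqrt\alpha+\alpha k)q_k\lesssim\sum_{m\geq1}(\sqrt\alpha+\alpha m)\,\E\rho_m(\Phi)^2\lesssim\sum_j\omega_j\E\Phi_j^2\lesssim\E Q(\Phi).
\]
In particular, the sum is finite.

For the upper bound, note that a maximal $\frac12$-separated subset of the unit ball of $\R^m$ has at least $2^m$ points. Extending such sets as $m$ grows, we obtain a $\frac12$-separated sequence $c_1=0,c_2,\ldots$ in the unit ball of $\ell^2$ whose first $2^m$ terms use only the first $m$ coordinates.

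For each $i\in\mathbb Z$, list the balls attaining $u_0(9^i),u_1(9^i),\ldots$ in consecutive blocks numbered $0,1,\ldots$. Let $j_i(x)$ be the position of the first listed ball containing $x$, and let $k_i(x)$ be its block. Then $\mu\{k_i>k\}\leq u_k(9^i)$. Finiteness of the sum and the Borel--Cantelli lemma show that, for almost every $x$, all the $j_i(x)$ exist and equal $1$ for large $i$. Given signs $\xi_i$, define
\[
\Phi(x)=72\sum_{i\in\mathbb Z}\xi_i9^ic_{j_i(x)}.
\]
For $x\neq x'$, let $i$ be the largest index with $j_i(x)\neq j_i(x')$. Then $|x-x'|\leq2\cdot9^{i+1}$, whereas
\[
|\Phi(x)-\Phi(x')|\geq72\Big(\frac{9^i}2-2\sum_{l<i}9^l\Big)=2\cdot9^{i+1}.
\]
So $\Phi$ is a plot. Lemma \ref{lemSpec} gives $Q(c_{j_i(x)})\lesssim\omega_{k_i(x)}$, and both sides vanish when $k_i(x)=0$. Averaged over independent uniform signs, the objective is therefore at most a constant times
\[
\sum_i81^i\,\E\omega_{k_i(x)}\leq\sum_{k\geq0}(\omega_{k+1}-\omega_k)\sum_i81^iu_k(9^i)\lesssim\sum_{k\geq0}(\sqrt\alpha+\alpha k)q_k.
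\]
Some choice of signs does at least as well as the average.
\end{proof}

\section{Examples}

\subsection{Finite samples}

Theorem \ref{thm1} is stable under perturbation of the data. Let $\mu$ satisfy its hypotheses, and let $\nu$ be any dataset at $2$-Wasserstein distance $w$ from $\mu$. Then
\[
\V_\infty(\nu)^{1/2}\geq\V_1(\mu)^{1/2}-\lambda_d^{1/2}w.
\]
To see this, couple $x\sim\nu$ and $z\sim\mu$ optimally, and let $\Phi$ be a plot of $\nu$. For $0<\eta<1$, the vector $z$ is a $1$-Lipschitz function of $Y=(\eta^{-1/2}\Phi(x),(1-\eta)^{-1/2}(z-x))$. Place the new coordinates after the first $d$. Then (\ref{eqCapped}) gives $\V_1(\mu)\leq\E Q(\Phi)/\eta+\lambda_dw^2/(1-\eta)$, and we optimize over $\eta$.

Theorem \ref{thm2} also passes to large samples. Fix $D<\infty$, and let $\nu_n$ be the empirical measure of $n$ independent draws from $\gamma_d$. (Centering does not affect $\V_D$.) Then $\V_D(\nu_n)\to\V_D(\gamma_d)$ almost surely. The upper bound follows by restricting a fixed plot to the sample.

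For the lower bound, extend nearly optimal centered plots of $\nu_n$ to $D$-Lipschitz maps $\Phi_n$ on $\R^d$ by Kirszbraun's theorem. These are locally uniformly bounded. Each ball eventually contains a sample point at which $Q(\Phi_n)$ is bounded independently of $n$, and bounded sets on which $Q$ is bounded are precompact. The Arzel\`a--Ascoli theorem thus gives locally uniform subsequential limits. Each limit has distortion $D$ because the samples become dense. Lower semicontinuity of $Q$ finishes the argument.

\subsection{A cross-polytope}

The Gaussian hypothesis in Theorem \ref{thm1} cannot be replaced by a hypothesis on the covariance. Fix $\alpha>0$, let $Q=Q_\alpha$, and take the $2d$ points $\pm\sqrt{d/\lambda_k}\,e_k$ with equal weights. Here $\sigma_k^2=1/\lambda_k$, so $\V_1=d$. The Johnson--Lindenstrauss lemma gives a linear plot with distortion $2$ that uses $O(\log d)$ coordinates. Since $\sum_k1/\lambda_k<\infty$, we get $\V_2=O_\alpha(\log^2d)$.

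\subsection{Log-concave data}

Let $Q=Q_\alpha$ with $\alpha\leq1$. For every log-concave dataset, and in particular for Gaussian data with any spectrum, the PCA plot is optimal up to an absolute factor.

Indeed, the slicing theorem of Klartag and Lehec \cite{KL} states that an isotropic log-concave density on $\R^k$ is bounded by $C^k$. If $\sigma_k>0$, the first $k$ principal component scores therefore have joint density at most $(C/\sigma_k)^k$. Consequently $2^k$ balls of radius $c\sqrt k\,\sigma_k$ cover at most half of the mass, and $q_k\gtrsim k\sigma_k^2$. Theorem \ref{thm3} and Lemma \ref{lemSpec} now give $\V_\infty(\mu)\gtrsim\sum_k\lambda_k\sigma_k^2=\V_1(\mu)$.

\section{Conclusion}

The construction behind Theorem \ref{thm2} loses only powers of $\log(1/\eps)$, while the rigidity estimate also loses powers of $\log d$. The theorem thus identifies the exponent $5/2$ when $d$ is at least $\eps^{-1/2}$ and at most a fixed power of $1/\eps$. We do not know whether its upper bound has a dimension-free version.

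The condition in Theorem \ref{thm1} gives the exact threshold in the family of Corollary \ref{corThreshold}, but we do not claim that it is necessary for every spectrum. Below the threshold, the best constant remains to be found. For standard Gaussian data and $Q_\alpha$, the ratio $\V_\infty/\V_1$ is asymptotically at least $3/e^2$ and bounded away from $1$.

Finally, the plots in Theorem \ref{thm3} come with no bound on their distortion. They mark the limit of what smoothing can achieve, and we do not propose them as a practical display.

\end{document}
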